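# Finding the right subtours: the trade-off between iterations and constraints in the pure integer approach to the TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *traveling salesman problem* (*TSP*) can be solved by calling an ILP-solver repeatedly on models that contain only some of the *subtour elimination constraints*. For every instance there is a smallest number $\kappa$ of these constraints with which a single call would do. We ask what it costs not to know them in advance.

The usual rule, which adds the subtours of the last solution, can need $2^{\Omega(n)}$ iterations on $n$ points in the plane with $\kappa=1$. We give a rule that draws its constraints from the components of unions of earlier solutions. On every instance it needs $O(\kappa\log n)$ iterations and $O(\kappa^{1+\varepsilon}n\log n)$ constraints per model, for any fixed $\varepsilon>0$.

The number of iterations is optimal among all rules that work from the returned solutions. More precisely, suppose that $\kappa\le k\le\sqrt n$ and that a model may hold $n^c$ constraints, where $2\le c\le n^{1/6}$. Then $\Theta(k\log n/\log c)$ iterations are necessary and sufficient in the worst case.

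## 1 Introduction

An instance of the *TSP* consists of a complete graph $G=(V,E)$ on $n$ vertices and distances $d_e\ge0$. The task is to find a shortest *tour*, i.e. a shortest cycle through all vertices. We refer to [2] for background. Let $\delta(S)$ be the set of edges with exactly one end in $S\subseteq V$. The formulation of Dantzig, Fulkerson and Johnson [7] reads:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in E}d_ex_e &&&&(1)\\
\text{s.t.}\quad&\sum_{e\in\delta(\{v\})}x_e=2&&\forall\,v\in V,&&(2)\\
&\sum_{e\in\delta(S)}x_e\ge2&&\forall\,\emptyset\ne S\subsetneq V,&&(3)\\
&x_e\in\{0,1\}&&\forall\,e\in E.&&(4)
\end{aligned}
$$

The solutions of (2) and (4) are the *2-matchings*, and their cycles are called *subtours*. The *subtour elimination constraints* (3) remove all 2-matchings other than tours.

Exact codes usually separate (3) from fractional solutions. Pferschy and Staněk [14] studied the alternative of solving every relaxed model to integer optimality. They point out that each instance has a minimal set $\mathcal S^*$ of constraints which forces a tour. They also describe a trade-off in the search for such a set: large models save iterations, while small models are faster to solve. They explore this trade-off by experiments.

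In this paper we determine it. *If $\kappa=|\mathcal S^*|$ unknown constraints suffice and a model may hold $M$ constraints, how many iterations are needed?*

Section 2 makes the question precise and shows that the usual rule can be exponentially slow even for $\kappa=1$. In Section 3 we present a rule with $O(\kappa\log n)$ iterations and models of size polynomial in $n$ and $\kappa$ (Theorem 9). Section 4 contains the matching lower bound and our main result (Theorem 15). Section 5 concludes.

## 2 General solution approach

For a family $\mathcal S$ of nonempty proper subsets of $V$, let $\mathrm{ILP}(\mathcal S)$ be the model (1), (2), (4) together with the constraints (3) for $S\in\mathcal S$. A 2-matching $F$ *violates* $S$ if no edge of $F$ leaves $S$, i.e. if $S$ is a union of subtours of $F$. We write $d(F)$ for the length of $F$ and $\mathrm{OPT}$ for the length of a shortest tour.

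**Definition 1 (sufficient family).** A 2-matching $F$ is *bad* if it is not a tour and $d(F)\le\mathrm{OPT}$. A family $\mathcal S$ is *sufficient* if every bad 2-matching violates one of its members. Equivalently, every optimal solution of $\mathrm{ILP}(\mathcal S)$ is a tour. We let $\mathcal S^*$ be a sufficient family of minimum cardinality and put $\kappa=|\mathcal S^*|$.

Since $S$ and $V\setminus S$ give the same constraint, we have $\kappa\le2^{n-1}$. If $\kappa=0$, every model yields a tour. We therefore assume $\kappa\ge1$, which implies $n\ge6$.

> **Algorithm 1: The pure integer approach.**
>
> For $t=1,2,\dots$:
> 1. choose a family $\mathcal S_t$;
> 2. let the solver return an optimal solution $F_t$ of $\mathrm{ILP}(\mathcal S_t)$;
> 3. if $F_t$ is a tour, output it and stop.

Each pass is an *iteration*. The solver may break ties arbitrarily. Since every model is a relaxation, each $F_t$ is either an optimal tour or bad.

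**Definition 2 (rule).** A *rule* chooses $\mathcal S_t$ from the knowledge of $V$, of $F_1,\dots,F_{t-1}$ and of the distances on their edges. It may use random bits, choose arbitrary vertex sets and drop earlier constraints. The *basic rule* takes the vertex sets of all subtours of $F_1,\dots,F_{t-1}$.

We denote by $R(n,k,M)$ the least number of iterations that a deterministic rule with $|\mathcal S_t|\le M$ can guarantee on all instances with $n$ vertices and $\kappa\le k$.

Some restriction of this kind is needed, since with all distances and unlimited time one could compute $\mathcal S^*$ before the first iteration.

The generation of constraints from integer solutions goes back at least to Miliotis [13], and the basic rule is Algorithm 1 of [14]. Vercesi and Buchanan [15] solve $\mathrm{ILP}(\mathcal S)$ in polynomial time when $|\mathcal S|$ is constant. Under an additional condition they also find a minimum number of constraints proving optimality. That number can be exponential [16]. Akçay, Delorme and Pferschy [1] use machine learning to predict which constraints will be required. We are not aware of earlier work that bounds the number of iterations in terms of $\kappa$.

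Two bounds follow from standard arguments. Adding all unions of subtours of every solution gives at most $\kappa+1$ iterations, but exponentially large models. Alternatively, one can view the task as a hitting set problem on $2^n$ elements. The reweighting method of Clarkson [6] and of Brönnimann and Goodrich [5] then gives models of size polynomial in $n$ and $\kappa$, and $O(\kappa n)$ iterations.

We reduce the factor $n$ to the optimal $\log n$. Our rule also uses reweighting, together with random nets in the sense of Haussler and Welzl [10], but it puts the weights on unions of earlier solutions. Progress is measured by the number of components, as in Borůvka's algorithm [4]. A similar measure underlies the contraction algorithms for hedge cuts by Ghaffari, Karger and Panigrahi [9] and by Fomin et al. [8].

### 2.1 One missing constraint

We first show that a small value of $\kappa$ does not help the basic rule. We use the circle packing theorem.

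**Theorem 3 (Koebe [12]).** *For every finite simple planar graph $H$ there are closed discs in the plane with disjoint interiors, one for each vertex, such that two discs touch if and only if their vertices are adjacent in $H$.*

**Theorem 4.** *For every $m\ge1$ there is a Euclidean instance with $n=14m+12$ points in the plane and a set $A$ of $n/2$ of these points such that:*

1. *the family $\{A\}$ is sufficient, and $\kappa=1$;*
2. *every sufficient family containing neither $A$ nor $V\setminus A$ has at least $2^m$ members;*
3. *the basic rule needs exactly $2^m+1$ iterations.*

*These properties persist under all sufficiently small displacements of the points.*

*Proof.* Take four disjoint cycles
$$C_j=a_0^j\,b_0^j\,z_0^j\,a_1^j\,b_1^j\,z_1^j\cdots a_m^j\,b_m^j\,z_m^j,\qquad j=1,\dots,4.$$
For $i=1,\dots,m$ add a vertex $u_i$ adjacent to $a_i^1,b_i^1,a_i^2,b_i^2$ and a vertex $v_i$ adjacent to $a_i^3,b_i^3,a_i^4,b_i^4$. Finally add the four *ring edges* $b_0^1b_0^2$, $a_0^2a_0^3$, $b_0^3b_0^4$ and $a_0^4a_0^1$.

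The resulting graph $H$ is planar. To see this, draw $C_1$ in the first quadrant with $a_0^1$ next to the vertical axis and $b_0^1,z_0^1,a_1^1,\dots,b_m^1$ along the horizontal axis. Draw $C_2,C_3,C_4$ as its mirror images in the fourth, third and second quadrant. Place the $u_i$ and $v_i$ on the horizontal axis.

Every 2-matching contained in $H$ uses both edges at each vertex $z_i^j$. So each $a_i^j$ and each $b_i^j$ needs exactly one more edge. For $i\ge1$ this leaves two possibilities for $u_i$: it is inserted into $a_i^1b_i^1$ or into $a_i^2b_i^2$, and the other of these two edges is kept. The same holds for $v_i$. For $i=0$ we use either all four edges $a_0^jb_0^j$ or all four ring edges.

With the ring edges we always obtain a tour. Without them we obtain a 2-matching $F(X,Y)$ with four subtours, where $X,Y\subseteq\{1,\dots,m\}$ record the $u_i$ inserted into $C_1$ and the $v_i$ inserted into $C_3$.

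Place the vertices at the centers of the discs from Theorem 3, and let $r_v$ be the radii. Then $d_{uv}\ge r_u+r_v$, with equality exactly on the edges of $H$. Hence all 2-matchings in $H$ have length $2\sum_v r_v$, and all others are strictly longer.

Now move $b_0^1$ a small distance $\eta$ straight towards $a_0^1$. The edge $a_0^1b_0^1$ becomes shorter by $\eta$. The ring edge at $b_0^1$ points in another direction, so its length decreases by less than $\eta$, if at all. The third edge at $b_0^1$ belongs to every 2-matching in $H$. Thus, for small $\eta$, every $F(X,Y)$ is strictly shorter than every tour in $H$, and these tours are strictly shorter than all 2-matchings not contained in $H$. The rest of the proof uses only these strict inequalities, so it is unaffected by small displacements.

The bad 2-matchings are exactly the $F(X,Y)$. All of them violate $A=V(C_1)\cup V(C_2)\cup\{u_1,\dots,u_m\}$, which proves the first claim.

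Let $S\notin\{A,V\setminus A\}$ be violated by $F(X,Y)$. Then $S$ contains exactly one of $C_1,C_2$ or exactly one of $C_3,C_4$, so it determines $X$ or $Y$. Hence at most $2^m$ of the $4^m$ bad 2-matchings violate $S$. This proves the second claim.

Under the basic rule, $F(X,Y)$ is feasible if and only if no earlier solution had the same $X$ or the same $Y$. Each of the first $2^m$ iterations therefore uses up one $X$ and one $Y$, and the next iteration returns a tour. ∎

By the second claim, exponentially many constraints are still needed if we also collect subtours from arbitrary bad 2-matchings, or from clusters of fewer than $n/2$ vertices. The bound $4n/\log_2 n$ on the cluster size recommended in [14] is in this range for large $n$.

## 3 Generation of subtours from overlays

The set $A$ in Theorem 4 is not a subtour of any bad 2-matching. It is, however, a connected component of the union of the first two solutions. This suggests the following notion.

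**Definition 5 (overlay).** Let $F_1,\dots,F_t$ be 2-matchings and $I\subseteq\{1,\dots,t\}$. The *overlay* $G_I$ is the graph on $V$ with edge set $\bigcup_{i\in I}F_i$. Its number of components is denoted by $\rho(I)$. In particular, $\rho(\emptyset)=n$.

### 3.1 Using all overlays

Suppose that we put the components of all disconnected overlays into the model. Fix $S\in\mathcal S^*$, and let $I$ consist of the iterations so far whose solutions violated $S$. No edge of $G_I$ leaves $S$, so $G_I$ is disconnected.

The next solution that violates $S$ must leave every component of $G_I$. Adding it to the overlay at least halves the number of components, and the overlay stays disconnected. Hence $S$ is violated at most $\log_2n$ times, and we stop after at most $\kappa\log_2n+1$ iterations.

We do not know which solutions violate the same member of $\mathcal S^*$, and there are too many index sets to use them all. We therefore sample them. The relevant overlays may have very small probability, so the analysis cannot rely on drawing them.

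### 3.2 Weighted overlays

Our rule has two parameters: an integer $c$ with $1\le c<n$, and a number $\varepsilon\in[1/n,1]$. It works in phases $k=1,2,4,\dots$, where $k$ is a guess for $\kappa$. Each phase starts afresh and numbers its solutions $F_1,F_2,\dots$

In phase $k$, let $q$ be the least integer with $(c+1)^q\ge(6k)^{1+\varepsilon}$, and put
$$Q=(c+1)^q,\qquad p=\frac{Q}{2k},\qquad r=\Big\lceil\Big(1+\frac1\varepsilon\Big)\log_{c+1}n\Big\rceil,\qquad N=\lceil3Qn^c\ln n\rceil .$$
The *weight* of an index set and the total weight after $t$ iterations are
$$w(I)=\begin{cases}p^{|I|}\rho(I)^q&\text{if }|I|\le r\text{ and }\rho(I)\ge2,\\0&\text{otherwise,}\end{cases}\qquad\quad W_t=\sum_{I\subseteq\{1,\dots,t\}}w(I).$$
Note that $W_t\ge W_0=n^q$.

A *draw at time $t$* picks $I\subseteq\{1,\dots,t\}$ with probability $w(I)/W_t$. It then picks $c$ components of $G_I$, independently and uniformly, and returns the union of their vertex sets. For $c=1$ it simply returns a random component.

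> **Algorithm 2: The overlay rule.**
>
> For $k=1,2,4,\dots$, and for $t=0,1,\dots,kr-1$ within phase $k$:
> 1. make $N$ independent draws at time $t$, and let $\mathcal S_{t+1}$ consist of the drawn sets other than $V$;
> 2. let $F_{t+1}$ be an optimal solution of $\mathrm{ILP}(\mathcal S_{t+1})$;
> 3. if $F_{t+1}$ is a tour, output it and stop.

### 3.3 Number of iterations

For a 2-matching $F$, let $\nu_t(F)$ be the probability that a draw at time $t$ returns a set $S\ne V$ violated by $F$. We call $\mathcal S_{t+1}$ *good* if every feasible solution $F$ of $\mathrm{ILP}(\mathcal S_{t+1})$ satisfies
$$\nu_t(F)<\frac1{Qn^{c-1}}.\tag{5}$$

**Lemma 6.** *Given $F_1,\dots,F_t$, the family $\mathcal S_{t+1}$ is good with probability at least $1-n^{-2n}$.*

*Proof.* A fixed $F$ that fails (5) is feasible with probability at most $\exp(-N/(Qn^{c-1}))\le n^{-3n}$. Both $\nu_t(F)$ and the feasibility of $F$ depend only on the partition of $V$ into the subtours of $F$. There are at most $n^n$ partitions. ∎

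The next lemma shows that the total weight grows slowly.

**Lemma 7.** *If $\mathcal S_{t+1}$ is good, then $W_{t+1}\le(1+1/k)\,W_t$.*

*Proof.* For $I\subseteq\{1,\dots,t\}$ write $I'=I\cup\{t+1\}$, so that $W_{t+1}-W_t=\sum_Iw(I')$. Consider an $I$ with $w(I')>0$. Then $\rho(I')\ge2$ and $w(I)>0$.

Call a component of $G_I$ *slow* if the component of $G_{I'}$ containing it consists of at most $c$ components of $G_I$. Let $f$ be the proportion of slow components. Then
$$\rho(I')\le\rho(I)\Big(f+\frac{1-f}{c+1}\Big).$$
Since $x\mapsto x^q$ is convex, the $q$-th power of the bracket is at most $f+(1-f)/Q$. Therefore
$$w(I')\le p\,w(I)\,\Big(f+\frac1Q\Big).\tag{6}$$

Now condition a draw on having picked $I$. Its first component is slow with probability $f$. In that case let $K$ be the component of $G_{I'}$ containing it. At least one sequence of the remaining $c-1$ choices, with repetitions if necessary, makes the union equal to $K$. This sequence has probability $\rho(I)^{1-c}\ge n^{1-c}$.

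The set $K$ is violated by $F_{t+1}$, and $K\ne V$ because $\rho(I')\ge2$. Hence $f\le n^{c-1}\nu_t(F_{t+1}\mid I)$, where $\nu_t(\cdot\mid I)$ denotes the conditional probability. Summing (6) over $I$ and applying (5), we get
$$W_{t+1}-W_t\le pW_t\Big(n^{c-1}\nu_t(F_{t+1})+\frac1Q\Big)\le\frac{2p}{Q}\,W_t=\frac{W_t}{k}.\qquad∎$$

On the other hand, a long sequence of bad solutions produces an overlay of large weight.

**Lemma 8.** *If $k\ge\kappa$ and all families of phase $k$ are good, then this phase finds a tour.*

*Proof.* Otherwise $F_1,\dots,F_{kr}$ are all bad, so each of them violates a member of $\mathcal S^*$. Some member is violated by at least $r$ of them. This gives an index set $I$ with $|I|=r$ and $\rho(I)\ge2$. By Lemma 7,
$$p^r<w(I)\le W_{kr}\le n^q(1+1/k)^{kr}\le n^q\,\mathrm e^r.$$
However, $2\mathrm ek\le6k\le Q^{1/(1+\varepsilon)}$, and so $p/\mathrm e\ge Q^{\varepsilon/(1+\varepsilon)}$. The choice of $r$ gives $(p/\mathrm e)^r\ge Q^{\log_{c+1}n}=n^q$, a contradiction. ∎

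**Theorem 9.** *On every instance, with probability at least $1-n^{-n}$, Algorithm 2 outputs an optimal tour after fewer than*
$$4\kappa\,\Big\lceil\Big(1+\frac1\varepsilon\Big)\log_{c+1}n\Big\rceil$$
*iterations, and each of its models has $O(c\,\kappa^{1+\varepsilon}n^c\log n)$ subtour elimination constraints. The implied constant is absolute. There is also a deterministic rule that always meets these bounds. Neither rule needs to know $\kappa$.*

*Proof.* Let $k^*$ be the least power of two with $k^*\ge\kappa$, so that $k^*<2\kappa$. The phases up to $k^*$ contain fewer than $4\kappa r$ iterations. In all of them $Q<(c+1)(12\kappa)^{1+\varepsilon}$, which gives the bound on $N$.

By Lemma 6, the probability that some family in these phases is not good is at most
$$4\kappa r\,n^{-2n}\le2^{n+1}\big((n+1)\log_2n+1\big)\,n^{-2n}\le n^{-n},$$
where we use $n\ge6$. If all these families are good, Lemma 8 applies.

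Lemma 6 also shows that a good family of at most $N$ sets always exists. Whether a family is good does not depend on the distances, once $F_1,\dots,F_t$ are given. The deterministic rule takes the first such family in some fixed order. ∎

### 3.4 Variants and computational effort

*Smaller models.* For $c=1$ and fixed $\varepsilon$ we obtain the bounds in the abstract. We may also take $c=1$ and $\varepsilon=1/\log_2(2k)$ in phase $k$. Then $(6k)^\varepsilon\le6$, and the same proof gives $O(\kappa\log(2\kappa)\log n)$ iterations with $O(\kappa n\log n)$ constraints per model.

*Lower bounds on the tour length.* Let $\tau\le\mathrm{OPT}$, and suppose that some $\kappa_\tau\ge1$ constraints raise the optimal value of the model to at least $\tau$. Every 2-matching shorter than $\tau$ violates one of them, which is all that the proof of Lemma 8 uses. So Algorithm 2 reaches the value $\tau$ within the bounds of Theorem 9, with $\kappa_\tau$ in place of $\kappa$.

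*Cost of a draw.* For $c=\varepsilon=1$, at most $\sum_{j\le r}\binom{kr}{j}\le(\mathrm ek)^r=n^{O(\log(2\kappa))}$ index sets have positive weight. A draw by enumeration therefore takes polynomial time for bounded $\kappa$, and time quasi-polynomial in $n$ and $\kappa$ in general.

The enumeration can be replaced by auxiliary calls to the ILP-solver. Bellare, Goldreich and Petrank [3] showed that a uniformly random witness of any NP-relation can be generated in expected polynomial time with an NP oracle. We apply this to the pairs $(I,j)$ with $1\le j\le(2k)^rw(I)$. A draw then takes expected time polynomial in $n$ and $\kappa$, if each auxiliary call counts as one step. These calls do not involve the distances and are not counted as iterations.

## 4 Limits of generating subtours from integer solutions

We now show that no rule is asymptotically faster. The instances will be metric, and every model will have a unique optimal solution, so the lower bounds do not depend on how ties are broken.

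### 4.1 Instances built from switches

We describe 2-matchings by permutations, composed from right to left. To pass to undirected graphs we use Karp's device [11] of splitting a vertex into three.

**Definition 10 (switch instance).** Let $\sigma$ be a permutation of a finite ordered set of *ports*. A *switch* is a cyclic permutation $\gamma$ of at least two ports, and it has a positive *price*. Suppose we are given switches with disjoint supports and a number $D$ larger than their total price.

The graph $H$ has vertices $x^-,x^0,x^+$ and edges $x^-x^0$, $x^0x^+$, $x^+\sigma(x)^-$ for every port $x$. For every port $x$ of a switch $\gamma$ it also has the edge $x^+\sigma(\gamma(x))^-$. At the first port of $\gamma$, this last edge has length $D$ plus the price of $\gamma$. All other edges of $H$ have length $D$, and all remaining pairs have distance $2D$.

All distances lie in $[D,2D]$, so the instance is metric. We can raise the number of vertices to any larger value by replacing one vertex $x^0$ by a path.

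**Lemma 11.** *In a switch instance the following hold.*

1. *The 2-matchings in $H$ correspond bijectively to the sets $J$ of switches. The subtours of the 2-matching $F(J)$ correspond to the cycles of $\sigma_J=\sigma\prod_{\gamma\in J}\gamma$.*
2. *The length of $F(J)$ is $nD$ plus the price of $J$. Every 2-matching not contained in $H$ is longer than every $F(J)$.*
3. *If the ports of a cyclic permutation $\gamma$ lie in distinct cycles of a permutation $\pi$, then $\pi\gamma$ merges these cycles into one and keeps all others.*

*Proof.* Both edges at each $x^0$ are forced. What remains is to choose a perfect matching between the vertices $x^+$ and the vertices $x^-$. The edges available for this form isolated edges and one even cycle for each switch. Each even cycle has two perfect matchings, which gives the first claim. The second claim follows from the choice of $D$.

For the third claim, let $\gamma=(y_1\,\dots\,y_s)$. Starting at $y_i$, the permutation $\pi\gamma$ moves to $\pi(y_{i+1})$ and then follows the cycle of $\pi$ until it reaches $y_{i+1}$, with indices taken modulo $s$. ∎

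As a first application, we show that some factor of nearly $n$ in the model size is unavoidable for a deterministic rule with few iterations.

**Proposition 12.** *For every deterministic rule and every $n\ge18$ there is an instance with $\kappa=1$ on which the rule cannot stop before it has used $\lfloor n/9\rfloor-1$ distinct constraints.*

*Proof.* Let $\sigma$ have $b=\lfloor n/9\rfloor$ cycles with three ports each, and call them *pieces*. One switch $g$ of price $2^b$ has a port in every piece. Put $D=2^{b+1}$. While the rule runs, we add *links*: switches with two ports and successive prices $1,2,4,\dots$ They will join the pieces into disjoint paths.

Let $J$ be the current set of links. If the current model contains a set $S$ violated by $F(J)$, then $S$ is a union of these paths. We link an end of a path inside $S$ to an end of a path outside $S$, and repeat until $F(J)$ is feasible. Each set causes at most one link during the whole run.

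Once $F(J)$ is feasible, the optimal solution uses neither $g$ nor any link added later, since each of these costs more than all of $J$. So this solution remains optimal in the final instance, and it is not a tour as long as there are at least two paths. We stop the construction when a $(b-1)$-st link would be needed. By then the rule has used $b-1$ distinct sets.

The final instance has at least two paths. Since $F(\{g\})$ is a tour, no bad 2-matching uses $g$. Hence every bad 2-matching violates the vertex set of any one path. As $F(\emptyset)$ is bad, we get $\kappa=1$. ∎

### 4.2 Hidden hierarchies

We now hide $k$ constraints, each at the top of a random hierarchy that can be discovered only one level per iteration. The construction must also prevent a rule from exploring the $k$ hierarchies in parallel.

Let $1\le k\le\sqrt n$ and $2\le c\le n^{1/6}$ be integers, and let $n$ exceed a suitable absolute constant. Put
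$$L=4c+9,\qquad h=\Big\lfloor\tfrac15\log_Ln\Big\rfloor,\qquad a=\lceil n^{1/4}\rceil,\qquad b=aL^h.$$
Since $L\le n^{1/5}$ and $L\le c^5$, we have
$$h\ge\tfrac1{10}\log_Ln\ge\tfrac1{50}\log_cn.\tag{7}$$

*Pieces.* We start with a permutation $\pi$, whose cycles we again call pieces. One piece is the *hub*. For $j=1,\dots,k$, *region* $j$ consists of the hub and $b-1$ pieces of its own.

Every piece of region $j$, including the hub, has one port reserved for each pair $(j,\ell)$ with $1\le\ell\le h$. The hub has $k$ further ports $y_1,\dots,y_k$, and every other piece has two further ports. This requires at most $3kb(h+2)=O(n^{0.95}\log n)$ vertices, and we pad to exactly $n$.

*Gates.* For $1\le j\le k$, let $\beta_j$ be a cyclic permutation of $y_j$ and the first further port of each non-hub piece of region $j$. For $2\le j\le k$, let $\alpha_j$ be a cyclic permutation of $y_{j-1}$ and the second further ports of these pieces. Let $\alpha_1$ and $\alpha_{k+1}$ be the identity. We define
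$$\sigma=\pi\,\alpha_2\cdots\alpha_k,\qquad g_j=\alpha_{j+1}^{-1}\beta_j\quad(1\le j\le k).$$
For $j<k$, the supports of $\alpha_{j+1}$ and $\beta_j$ share only $y_j$. So every $g_j$ is cyclic by Lemma 11(3). The $g_j$ have disjoint supports, and we use them as switches, called *gates*. Including $g_j$ in $J$ replaces the factor $\alpha_{j+1}$ of $\sigma_J$ by $\beta_j$. In words, it attaches region $j$ to the hub and releases region $j+1$.

*Links.* Let $\mathcal P_{j,0}$ be the partition of region $j$ into its $b$ pieces. For $\ell=1,\dots,h$, obtain $\mathcal P_{j,\ell}$ by dividing the blocks of $\mathcal P_{j,\ell-1}$ uniformly at random into groups of $L$ and merging each group. The random choices are made independently.

For each group we add a switch, called a *link* of *class* $(j,\ell)$. It cyclically permutes, in increasing order, the $(j,\ell)$-ports of the first pieces of the $L$ blocks in the group.

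*Prices.* List the switches in the order
$$\text{classes }(1,1),\dots,(1,h),\ \ g_1,\ \ \text{classes }(2,1),\dots,(2,h),\ \ g_2,\ \dots,\ g_k,$$
sorting the links of a class by their first ports. Give them the prices $1,2,4,\dots$ in this order, and let $D$ be the total price plus one. Each switch costs more than all earlier ones together. The number of links in each class is fixed, so $D$ does not depend on the random choices.

**Lemma 13.** *For every outcome of the random choices we have $\kappa\le k$, and every model has a unique optimal solution. If $J$ misses a gate, then $F(J)$ is not a tour.*

*Proof.* Let $S_j$ be the vertex set of a block of $\mathcal P_{j,h}$ that does not contain the hub. Such a block exists because $a\ge2$.

Suppose that $g_j$ is the first gate missing from $J$. Then neither $\alpha_j$ nor $\beta_j$ is a factor of $\sigma_J$. Every link of region $j$ acts within one block of $\mathcal P_{j,h}$. The factors belonging to other regions fix all ports in $S_j$. Hence these ports form an invariant set of $\sigma_J$, and $F(J)$ violates $S_j$.

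Let $J^*$ be the set of all gates. By Lemma 11(3), $\sigma_{J^*}=\pi\beta_1\cdots\beta_k$ has a single cycle, so $F(J^*)$ is a tour. Every $J\supsetneq J^*$ has a higher price. Thus every bad 2-matching is some $F(J)$ with a missing gate, and $\{S_1,\dots,S_k\}$ is sufficient.

Finally, $F(J^*)$ is feasible in every model, so every optimal solution is some $F(J)$. Distinct sets $J$ have distinct prices. ∎

**Lemma 14.** *Consider any rule, possibly randomized, that uses at most $n^c$ constraints per model. With probability at least $1-1/n$, it needs more than $kh$ iterations on the random instance.*

*Proof.* Number the classes by $t=(j-1)h+\ell$. Let $J_t$ consist of the gates $g_1,\dots,g_{j-1}$ and all links of the classes $(j,1),\dots,(j,\ell)$. Then $\sigma_{J_t}$ is the product of $\pi\,\beta_1\cdots\beta_{j-1}\,\alpha_{j+1}\cdots\alpha_k$ and these links.

We apply Lemma 11(3) to one factor at a time. It follows that the subtours of $F(J_t)$ are the blocks of $\mathcal P_{j,\ell}$, where the block containing the hub is understood to include all other regions. We use the same convention for $\mathcal P_{j,\ell-1}$.

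Let $\mathcal E_t$ be the event that, for every $s\le t$, iteration $s$ takes place and $F(J_s)$ is feasible in its model. On this event, the optimal solution $F_s$ uses no switch listed after class $s$. This has two consequences:

- $F_s$ misses $g_k$, so it is not a tour and the next iteration takes place.
- $F_s$ and the lengths of its edges are determined by $\mathcal S_s$ and the groupings of the classes $1,\dots,s$.

Fix the random bits of the rule. By induction, the groupings of the classes $1,\dots,t-1$ determine whether $\mathcal E_{t-1}$ holds. If it does, they also determine $\mathcal S_t$. Condition on such groupings. The grouping of class $t$ is still uniformly random. It divides the $Lu$ blocks of $\mathcal P_{j,\ell-1}$ into $u$ groups, where $u\ge a$.

A set $S\in\mathcal S_t$ can be violated by $F(J_t)$ only if it is the union of $Li$ of these blocks, for some $0<i<u$. By symmetry, the probability that it is then a union of groups equals
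$$\binom ui\Big/\binom{Lu}{Li}\le\binom ui^{1-L}\le a^{1-L}\le n^{-c-2}.$$
Here we used $\binom{Lu}{Li}\ge\binom ui^L$. Since $|\mathcal S_t|\le n^c$, the event $\mathcal E_{t-1}\setminus\mathcal E_t$ has probability at most $n^{-2}$. Summing over $t\le kh\le n$ shows that $\mathcal E_{kh}$ has probability at least $1-1/n$. ∎

### 4.3 The trade-off

**Theorem 15.** *There is an $n_0$ such that for all integers $n\ge n_0$, $1\le k\le\sqrt n$ and $2\le c\le n^{1/6}$,*
$$\frac1{50}\cdot\frac{k\log n}{\log c}\ \le\ R(n,k,n^c)\ \le\ 13\cdot\frac{k\log n}{\log c}.$$
*Moreover, for every randomized rule with at most $n^c$ constraints per model there is a metric instance with $\kappa\le k$ on which the rule exceeds the lower bound with probability at least $1-1/n$.*

*Proof.* The lower bounds follow from Lemmas 13 and 14 and from (7), by averaging over the random instance.

For the upper bound, use the deterministic rule of Theorem 9 with parameters $c-1$ and $\varepsilon=1/2$. Its models have $O(c\,k^{3/2}n^{c-1}\log n)=O(n^{c-1/12}\log n)$ constraints, which is at most $n^c$ for $n\ge n_0$. It needs at most $4k\lceil3\log_cn\rceil$ iterations. This is at most $13k\log_cn$, because $\log_cn\ge6$. ∎

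## 5 Conclusions

For $k\le\sqrt n$, we have determined up to a constant factor how the worst-case number of iterations depends on the model size. Models with $n^2$ constraints achieve $\Theta(k\log n)$ iterations. Any larger fixed polynomial size gains only a constant factor, and $O(k)$ iterations require $2^{n^{\Omega(1)}}$ constraints per model.

The upper bound of Theorem 9 holds for every $\kappa$. In [14], the expected size of $\mathcal S^*$ on random Euclidean instances is linked to the expected number of iterations. Theorem 4 shows that, for the basic rule, a small $\mathcal S^*$ does not by itself imply few iterations. For the deterministic overlay rule it does, under every distribution. The expected size of $\mathcal S^*$ itself is not settled here.

Two further questions remain. We do not know whether a rule running in polynomial time, without auxiliary ILP calls, can keep both the number of iterations and the model size polynomial in $n$ and $\kappa$. We have also made no computational experiments. Components of a few overlays are cheap to compute, and it would be interesting to see how many of the relevant subtours they find in practice.
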